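# The Price of Averaging in Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas and Ma showed that averaging the squared loss over a norm-induced uncertainty set gives ridge regression. We determine how much worst-case protection averaging retains, and how far a better uncertainty set can improve it. We first give an exact formula for the largest ratio between the worst-case loss of the averaged solution and the optimal worst-case loss. With $k$ features, this ratio is at least $(1+\sqrt{k+1})/2$ on the ellipsoidal, box and diamond sets under every centered averaging distribution, and this bound is attained. For $n\ge k$ samples, we then construct a convex body that has the same worst-case problem as the ellipsoid of radius $\rho$ and whose average is ridge regression with strength $(1-O(1/\log n))\rho^2$. For square matrices, every Schatten ball stays below $\rho^2/2$. Our main lower bound shows that the construction is optimal up to the power of the logarithm: no convex set of $n\times n$ matrices of spectral norm at most $\rho$ gives a strength above $(1-c/\log^3(2n))\rho^2$.

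## 1 Introduction

A regression model can be protected against errors in its data matrix in two ways. Robust optimization minimizes the largest loss over a set of perturbations. For the Frobenius ball of radius $\rho$, this gives the objective $\|y-X\beta\|_2+\rho\|\beta\|_2$ (El Ghaoui and Lebret 1997). Bertsimas and Ma (2023) instead average the squared loss uniformly over the set. They obtain the ridge objective $\|y-X\beta\|_2^2+\lambda\|\beta\|_2^2$, with a strength $\lambda$ determined by the geometry of the set.

Their equivalence leaves open how robust the averaged solution is. Many sets share one worst-case problem, and their averages differ widely. For large square matrices, the Frobenius ball gives $\lambda\approx\rho^2/n$ and the spectral ball gives $\lambda\approx\rho^2/2$. The only evident limit is $\lambda\le\rho^2$. To approach it, a convex set centered at the origin would need almost all of its volume near multiples of orthogonal matrices.

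In this work, we show that the ratio $\lambda/\rho^2$ exactly determines the worst-case guarantee of the averaged solution. We then optimize this ratio over all convex uncertainty sets. It can tend to one, but for square matrices it can do so only at a polylogarithmic rate.

### 1.1 Related Literature

#### 1.1.1 Robustness and Ridge Regression

El Ghaoui and Lebret (1997) showed that the worst-case solution over a Frobenius ball lies on the ridge path, at a strength that depends on the data. Bertsimas and Copenhaver (2018) characterized when worst-case regression is a regularized problem. The link between random input noise and quadratic penalties appears in Bishop (1995). Bertsimas and Goyal (2010) bound the expected cost of robust solutions in two-stage problems, which is a comparison in the direction opposite to ours. We know of no earlier determination of the worst-case ratio for the averaged solution.

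#### 1.1.2 Second Moments of Matrix Balls

The strength $\lambda$ is a second moment of the uncertainty set. For Schatten balls, such moments were studied by König, Meyer and Pajor (1998), Vritsiou (2018), Dadoun et al. (2021) and Juhos, Kabluchko and Prochno (2024). These works evaluate particular bodies. Our question is the extremal one over all centered convex subsets of the spectral ball.

#### 1.1.3 Families of Nearly Orthogonal Matrices

Linear spaces of multiples of orthogonal matrices are described by the Hurwitz–Radon theorem (Shapiro 2000). Our construction starts from the classical anticommuting matrices of that theory. Dimension bounds for approximately anticommuting matrices were proved by Ostrev and Vidick (2016).

The closest result to our lower bound is due to Pellegrino and Raposo (2026). They prove a gap of order $1/\log^4 n$ for large linear families of sign matrices, using a fourth-moment identity on the sphere of coefficients. No such identity holds on a general convex body, where a quadratic form with large coefficients can be nearly constant. Passing to arbitrary convex sets is our main technical step. It uses the slicing theorem of Klartag and Lehec (2025), an entropy argument of Cover and Zhang (1994), and localization in the manner of Fradelizi and Guédon (2006).

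### 1.2 Contributions

We call the largest ratio between the worst-case loss of the averaged solution and the optimal worst-case loss the *price of averaging*. Our results are the following.

- We compute the price exactly for every compact set and every centered, nondegenerate distribution on it (Theorem 4). It is never below $(1+\sqrt2)/2$.
- We show that reweighting cannot bring the price below order $\sqrt k$ on the four entrywise sets of Bertsimas and Ma. On the box and the diamond, tuning $\lambda$ to the data cannot do so either (Theorem 5).
- For all $n\ge k$, we construct a convex body whose price is $(1+\sqrt2)/2+O(1/\log n)$ and whose worst-case problem is that of the ellipsoid (Theorem 6).
- For $n=k$, we prove that every convex set has an excess price of order at least $1/\log^3 n$. For linear images of sign-symmetric bodies the optimal order is $1/\log n$ (Theorem 7). We do not determine the exponent for general convex sets, which lies between one and three.

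### 1.3 Structure of the Paper

Section 2 fixes notation and states the results that we cite. Section 3 defines the price. Section 4 proves the second-moment estimates, and Section 5 applies them to linear regression. Section 6 concludes. The longer proofs of lemmas are in the Appendix.

## 2 Brief Overview of Uncertainty Sets and Entropy Bounds

### 2.1 Norms and Uncertainty Sets

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{F_p}$ for the entrywise $\ell_p$ norm. Matrix spaces carry the Frobenius inner product. A *contraction* is a matrix with $\|Z\|\le1$, and $\{A,B\}=AB+BA$. The letters $c$ and $K$ denote positive absolute constants whose values may change between occurrences.

Bertsimas and Ma consider the following subsets of $\mathbb R^{n\times k}$:

- the ellipsoid $\mathcal U_1=\{\|\Delta\|_F\le\rho\}$;
- the box $\mathcal U_2=\{\|\Delta\|_{F_\infty}\le\rho\}$;
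- the diamond $\mathcal U_3=\{\|\Delta\|_{F_1}\le\rho\}$;
- the budget set $\mathcal U_4=\{\|\Delta\|_{F_1}\le\Gamma,\ \|\Delta\|_{F_\infty}\le\rho\}$;
- the Schatten balls $\mathcal U_{\mathcal S_p}$ of radius $\rho$, for $1\le p\le\infty$, which include the spectral ball $\mathcal U_{\mathcal S_\infty}$.

### 2.2 Log-Concave Distributions

A random vector is *log-concave of dimension $d$* if it has a log-concave density on a $d$-dimensional affine subspace. Point masses have dimension zero. The covariance and the differential entropy $h$ are taken within that subspace. The uniform distribution on a compact convex set is log-concave. The class is closed under affine maps, conditioning on convex sets of positive probability, and weak limits (Borell 1974).

**Theorem 1** (Klartag and Lehec 2025, inequality (6)). *There is an absolute constant $K_0$ such that every log-concave $Z$ of dimension $d\ge1$ and covariance $\Sigma$ satisfies*
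$$h(Z)\ge\tfrac12\log\det\Sigma-d\log K_0 .$$

We call $D$ *$\sigma$-strongly log-concave* if its density is $e^{-\|x\|_2^2/(2\sigma^2)}$ times a log-concave function. If $D$ is also centered, the inequality of Brascamp and Lieb (1976), applied to exponential tilts, gives $\mathbb Ee^{\langle\theta,D\rangle}\le e^{\sigma^2\|\theta\|_2^2/2}$. Hence, for every random variable $Y$,
$$\mathbb E\|D\|_2^2\le\sigma^2d,\qquad \mathbb E\big\|\mathbb E[D\mid Y]\big\|_2^2\le2\sigma^2\,\mathrm I(D;Y),\tag{1}$$
where $\mathrm I$ is mutual information. The second bound follows by applying the variational formula for relative entropy to each conditional law and optimizing over $\theta$.

### 2.3 Random Access Codes

Let $h_2$ denote the binary entropy in bits.

**Theorem 2** (Nayak 1999). *Let $\Psi_x$, for $x\in\{\pm1\}^q$, be unit vectors in $\mathbb R^\ell$, and let $J_1,\dots,J_q$ be symmetric orthogonal operators. Let $p$ be the average of $\frac14\|J_j\Psi_x-x_j\Psi_x\|_2^2$ over $x$ and $j$. If $p\le\frac12$, then $\log_2\ell\ge q(1-h_2(p))$.*

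This is the average-error form of the random access code bound. The number $p$ is the probability that measuring $J_j$ in the state $\Psi_x$ fails to return $x_j$.

## 3 Worst-Case Loss under Averaged Uncertainty

Let $\mathcal U\subset\mathbb R^{n\times k}$ be compact. For data $X\in\mathbb R^{n\times k}$ and $y\in\mathbb R^n$, the worst-case loss is
$$W(\beta)=\max_{\Delta\in\mathcal U}\|y-(X+\Delta)\beta\|_2 .$$
If $\mathcal U_1\subseteq\mathcal U\subseteq\mathcal U_{\mathcal S_\infty}$, the triangle inequality and a rank-one choice of $\Delta$ give
$$W(\beta)=\|y-X\beta\|_2+\rho\|\beta\|_2.\tag{2}$$

**Definition 1** (Averaging distribution). An *averaging distribution* is a probability measure $\mu$ on $\mathcal U$ with $\mathbb E\Delta=0$ and $M=\mathbb E\Delta^\top\Delta\succ0$. The *averaged solution* $\beta_\mu$ is the minimizer of
$$\mathbb E\|y-(X+\Delta)\beta\|_2^2=\|y-X\beta\|_2^2+\beta^\top M\beta.\tag{3}$$

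Unless another distribution is named, $\mu$ is uniform on $\mathcal U$ within its affine hull. The expected loss equals the ridge objective for all data exactly when $\mathbb E\Delta=0$ and $M=\lambda I$.

**Definition 2** (Price of averaging). We set
$$\Pi(\mathcal U,\mu)=\sup_{X,\ y\ne0}\frac{W(\beta_\mu)}{\min_\beta W(\beta)},\qquad \kappa(\mathcal U,\mu)=\max_{\Delta\in\mathcal U}\|\Delta M^{-1/2}\|.$$

The denominator is positive by (3). We always have $\kappa\ge1$, since $\Delta M^{-1/2}$ has second moment $I$. In the ridge case, $\kappa^2=\max_{\mathcal U}\|\Delta\|^2/\lambda$.

## 4 Second Moments over Uncertainty Sets

### 4.1 Norm-Induced Uncertainty Sets

The sets of Section 2.1 are invariant under signed permutations of the columns. Each therefore has $\mathbb E\Delta=0$ and $M=\lambda I$, with $k\lambda=\mathbb E\|\Delta\|_F^2$.

**Lemma 1.** *The strengths of $\mathcal U_1,\mathcal U_2,\mathcal U_3$ are, respectively,*
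$$\frac{n\rho^2}{nk+2},\qquad\frac{n\rho^2}{3},\qquad\frac{2n\rho^2}{(nk+1)(nk+2)}.$$

*Proof.* The last two are computed by Bertsimas and Ma (2023). For the first, polar coordinates give $\mathbb E\|\Delta\|_F^2=\rho^2nk/(nk+2)$. The value $1/k$ printed in their paper omits this factor. ∎

**Lemma 2.** *Every Schatten ball of radius $\rho$ has $\lambda\le n\rho^2/(n+k+1)$, with equality for the spectral ball.*

*Proof.* Take $\rho=1$. For $0<t<1$, let $\varphi_t(\Delta)=(1-t)\Delta+t\Delta\Delta^\top\Delta$. This map acts on singular values by $s\mapsto(1-t)s+ts^3$, an increasing bijection of $[0,1]$ that lies below the identity. So $\varphi_t$ maps each Schatten ball injectively into itself, and maps the spectral ball onto itself. Its Jacobian is
$$1+t\big((n+k+1)\|\Delta\|_F^2-nk\big)+O(t^2).$$
Comparing volumes as $t\to0$ gives $(n+k+1)k\lambda\le nk$, with equality for the spectral ball. ∎

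### 4.2 General Convex Uncertainty Sets

In the rest of Section 4, matrices are symmetric of order $m\ge2$. For a random contraction $Z$, put
$$\operatorname{Var}(Z)=\mathbb E\|Z-\mathbb EZ\|_F^2,\qquad \varepsilon(Z)=m-\mathbb E\|Z\|_F^2=\mathbb E\operatorname{tr}(I-Z^2).$$
The defect $\varepsilon(Z)$ vanishes exactly when $Z$ is almost surely orthogonal. We show that a log-concave contraction with small defect has small variance.

The first tool is a dimension bound of the kind discussed in Section 1.1.3. We need it with a weight $N$.

**Lemma 3.** *Let $N$ be fixed, let $C$ be a random contraction, and let $C'$ be an independent copy of $C$. Then*
$$\|N\|_F^2\le K\log m\,\Big(\mathbb E\|CNC'+C'NC\|_F^2+\|N\|_F^2-\mathbb E\operatorname{tr}(CNCN)\Big).$$

*Proof.* See Appendix A. ∎

Convexity enters in the next lemma. For independent copies $D,D'$ and small $t$, the sum $D+tD'$ carries little information about $D'$. If $D^2$ is nearly constant, however, this sum nearly determines $\{D,D'\}$. The anticommutator must then be small, and Lemma 3 applies.

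**Lemma 4.** *Let $D$ be $\sigma$-strongly log-concave of dimension $d$, with the same law as $-D$. Suppose that $D^2\preceq N^2$ almost surely for a fixed $N\succeq0$, and let $\gamma=\|N\|_F^2-\mathbb E\|D\|_F^2$. Then*
$$\mathbb E\|D\|_F^2\le K(\log m)\,\sigma\sqrt{d\gamma}.$$

*Proof.* See Appendix B. ∎

We remove the symmetry and the strong log-concavity by conditioning. The Gaussian observation below is the one that underlies stochastic localization (Eldan 2013).

**Lemma 5.** *Let $Z$ be a log-concave contraction of dimension $d\ge1$, and let $\sigma^2$ be the smallest of the $d$ eigenvalues of its covariance. Then $\sigma^2d\le K(\log m)^2\varepsilon(Z)$.*

*Proof.* Let $f$ be the density of $Z$. Let $G$ be an independent standard Gaussian in the linear space parallel to the support of $Z$, and put $T=Z+\sigma G$. Let $Z'$ be a conditionally independent copy of $Z$ given $T$. Define
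$$S=\tfrac12(Z+Z'),\qquad D=\tfrac12(Z-Z').$$
Given $(T,S)$, the density of $D$ at $x$ is proportional to
$$f(S+x)f(S-x)\,e^{-\|x\|_F^2/\sigma^2}.$$
This density is even and $\sigma$-strongly log-concave. Moreover, $S^2+D^2=\frac12(Z^2+Z'^2)\preceq I$.

Apply Lemma 4 conditionally, with $N^2=I-S^2$. The conditional value of $\gamma$ has expectation $\varepsilon(Z)$, so Jensen's inequality gives
$$\mathbb E\|D\|_F^2\le K(\log m)\,\sigma\sqrt{d\,\varepsilon(Z)}.\tag{4}$$

Let $\sigma_1^2,\dots,\sigma_d^2\ge\sigma^2$ be the covariance eigenvalues of $Z$. Theorem 1 and the Gaussian upper bound on $h(T)$ give
$$h(Z\mid T)=h(Z)+h(\sigma G)-h(T)\ge\frac12\sum_{i=1}^d\log\frac{\sigma_i^2\sigma^2}{\sigma_i^2+\sigma^2}-d\log K_0\ge\frac d2\log\frac{\sigma^2}{2K_0^2}.$$
On the other hand, $h(Z\mid T)\le\frac d2\log(2\pi e\,v/d)$, where
$$v=\mathbb E\|Z-\mathbb E[Z\mid T]\|_F^2=2\,\mathbb E\|D\|_F^2.$$
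Hence $\mathbb E\|D\|_F^2\ge c\sigma^2d$. Combining this with (4) proves the lemma. ∎

Lemma 5 controls only the smallest eigenvalue. The following form of the localization principle of Fradelizi and Guédon (2006) lets us remove the eigenvalues one at a time.

**Lemma 6.** *Let $Z$ be a log-concave contraction, $P$ a linear map of rank $r$, and $g$ a continuous function. There is a log-concave contraction $Z^*$ of dimension at most $r$ such that $\mathbb EPZ^*=\mathbb EPZ$ and $\mathbb Eg(Z^*)\ge\mathbb Eg(Z)$.*

*Proof.* See Appendix C. ∎

**Theorem 3** (Variance of a log-concave contraction). *Every log-concave symmetric contraction $Z$ of order $m\ge2$ satisfies*
$$\operatorname{Var}(Z)\le K(\log m)^3\,\varepsilon(Z).$$

*Proof.* Let $L=K(\log m)^2$ be the factor in Lemma 5. Let $H_d=\sum_{j=1}^d1/j$, with $H_0=0$. We prove by induction that $\operatorname{Var}(Z)\le LH_d\,\varepsilon(Z)$ whenever $Z$ has dimension at most $d$. For $d=0$, both sides vanish.

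Let $Z$ have dimension $d\ge1$ and mean $a$. Let $P$ be the orthogonal projection onto the span of its top $d-1$ covariance eigenvectors, and set
$$g(z)=\|P(z-a)\|_F^2-LH_{d-1}\big(m-\|z\|_F^2\big).$$
Take $Z^*$ from Lemma 6. Since $PZ^*$ has mean $Pa$, the induction hypothesis gives
$$\mathbb Eg(Z)\le\mathbb Eg(Z^*)\le\operatorname{Var}(Z^*)-LH_{d-1}\varepsilon(Z^*)\le0.$$
Thus the top $d-1$ eigenvalues sum to at most $LH_{d-1}\varepsilon(Z)$. By Lemma 5, the last one is at most $L\varepsilon(Z)/d$. This completes the induction. Finally, $d\le m^2$ gives $H_d\le K\log m$. ∎

### 4.3 Structured Uncertainty Sets

We call a set *structured* if it has the form $\{\sum_iu_iA_i:u\in\mathcal K\}$, where the $A_i$ are linearly independent and $\mathcal K$ is a convex body invariant under coordinate sign changes. We use this term for nonsymmetric matrices as well. The class contains $\mathcal U_1,\dots,\mathcal U_4$ and all centered ellipsoids of any dimension. Here a direct fourth-moment argument, similar to that of Pellegrino and Raposo (2026), replaces Lemmas 4–6.

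**Lemma 7.** *If $Z$ is uniform on a structured set of symmetric contractions, then $\varepsilon(Z)\ge cm/\log m$.*

*Proof.* See Appendix D. ∎

## 5 Linear Regression

### 5.1 The Exact Price

**Theorem 4** (Price of averaging). *For every compact $\mathcal U$ and every averaging distribution $\mu$,*
$$\Pi(\mathcal U,\mu)=\frac{1+\sqrt{1+\kappa^2}}2 .$$

*Proof.* For $z=(r,b)\in\mathbb R^n\times\mathbb R^k$, define the seminorm
$$\omega(z)=\max_{\Delta\in\mathcal U}\|r-\Delta M^{-1/2}b\|_2.$$
A maximum dominates a root mean square, so $\omega(z)\ge\|z\|_2$. Also,
$$\omega(z)\le\|r\|_2+\kappa\|b\|_2\le\sqrt{1+\kappa^2}\,\|z\|_2.$$

Put $z(\beta)=(y-X\beta,M^{1/2}\beta)$, so that $W(\beta)=\omega(z(\beta))$. By (3), $z_\mu=z(\beta_\mu)$ is the point of least Euclidean norm in the affine space $\{z(\beta)\}$. Every $z$ in that space therefore satisfies $\|2z_\mu-z\|_2=\|z\|_2$. It follows that
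$$2\omega(z_\mu)\le\omega(z)+\omega(2z_\mu-z)\le\big(1+\sqrt{1+\kappa^2}\big)\,\omega(z).$$
This proves the upper bound.

For the lower bound, choose $\Delta_0\in\mathcal U$ and unit vectors $u,v$ with $\Delta_0M^{-1/2}v=-\kappa u$. For $s>0$, take $y=u$ and $X=s\,uv^\top M^{1/2}$. Then $M^{1/2}\beta_\mu=\frac{s}{1+s^2}v$, and
$$y-(X+\Delta_0)\beta_\mu=\frac{1+\kappa s}{1+s^2}\,u,\qquad \min_\beta W(\beta)\le W(0)=1 .$$
With $s=\tan\theta$, the coefficient of $u$ is $\frac12(1+\cos2\theta+\kappa\sin2\theta)$. Its maximum is the claimed value. ∎

The largest spectral norm is $\rho\sqrt{nk}$ on the box, and $\rho$ on the ellipsoid, the diamond and the spectral ball. Lemmas 1 and 2 therefore give the following values.

**Corollary 1.** *Under uniform averaging, the price is given by Theorem 4 with $\kappa^2$ as in the table.*

| Set | $\kappa^2$ | Price at $n=4177$, $k=9$ |
|---|---|---|
| Ellipsoid | $k+2/n$ | 2.08 |
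| Box | $3k$ | 3.15 |
| Diamond | $(nk+1)(nk+2)/(2n)$ | 206.2 |
| Spectral ball | $(n+k+1)/n$ | 1.21 |

**Remark.** The last column uses the dimensions that Bertsimas and Ma list for the Abalone data. The price is a supremum over all data of a given size, so these values do not conflict with their out-of-sample experiments.

### 5.2 Reweighting and Tuning

One might try to lower the price by moving weight to the boundary of the set, or by selecting $\lambda$ from the data. The next theorem limits both approaches. The trace argument in part (a) comes from optimal design (Kiefer and Wolfowitz 1960).

**Theorem 5** (Limits on the entrywise sets).

*(a) On $\mathcal U_1$, $\mathcal U_2$ and $\mathcal U_3$, the minimum of $\Pi(\mathcal U,\mu)$ over all averaging distributions is $(1+\sqrt{k+1})/2$. On $\mathcal U_4$, every averaging distribution has price at least $(1+\sqrt{1+k/2})/2$.*

*(b) For each of $\mathcal U_2$ and $\mathcal U_3$, there are data $(X,y)$ on which the ridge solution $\beta_\lambda$ satisfies $W(\beta_\lambda)\ge\frac{1+\sqrt k}{2}\min_\beta W(\beta)$ for every $\lambda>0$.*

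*Proof.* (a) Suppose that $\mathcal U$ contains the matrices $\pm r\,uv^\top$, where $u$ is a unit vector and $v$ ranges over a finite family of unit vectors on which $vv^\top$ averages to $I/k$. Then
$$\kappa^2\ge\frac{r^2\operatorname{tr}M^{-1}}k\ge\frac{r^2k}{\operatorname{tr}M}\ge\frac{r^2k}{\max_{\mathcal U}\|\Delta\|_F^2}.\tag{5}$$
For the first three sets we can take $r=\max_{\mathcal U}\|\Delta\|_F$. We use coordinate vectors for $\mathcal U_1$ and $\mathcal U_3$, and normalized sign vectors for $\mathcal U_2$. Thus $\kappa^2\ge k$. The uniform distribution on these rank-one matrices has $M=r^2I/k$ and attains equality.

For $\mathcal U_4$, assume $\rho\le\Gamma\le nk\rho$, since otherwise the set is a diamond or a box. Let $a=\min(n,\lfloor\Gamma/\rho\rfloor)$ and $b=\lfloor\Gamma/(\rho a)\rfloor$. Then $1\le b\le k$ and $\Gamma/2\le\rho ab\le\Gamma$. The rank-one matrices with entries $\pm\rho$ on $a$ fixed rows and any $b$ columns have $r^2=\rho^2ab\ge\rho\Gamma/2$. Since $\|\Delta\|_F^2\le\rho\Gamma$ on $\mathcal U_4$, inequality (5) gives $\kappa^2\ge k/2$. Theorem 4 now gives both claims.

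(b) For the box, take $y=(1,\dots,1)/\sqrt n$ and $g=\rho\sqrt n\,\|\cdot\|_1$. For the diamond, take $y=e_1$ and $g=\rho\|\cdot\|_\infty$. Define
$$w=\Big(1,\tfrac1{1+\sqrt k},\dots,\tfrac1{1+\sqrt k}\Big),\qquad s=\frac{g(w)}{\|w\|_2^2},\qquad X=s\,yw^\top .$$
In both cases $W(\beta)=|1-sw^\top\beta|+g(\beta)$. Every ridge solution has the form $\theta w/g(w)$ with $0<\theta<1$, so $W(\beta_\lambda)=1$. Minimizing $g$ subject to $sw^\top\beta=1$ gives
$$\min_\beta W(\beta)\le\frac{\|w\|_2^2}{\|w\|_1\|w\|_\infty}=\frac2{1+\sqrt k}.\qquad∎$$

### 5.3 The Best Convex Uncertainty Sets

The remaining freedom is the shape of the set. By Lemma 2, square Schatten balls have $\kappa^2>2$, so their price exceeds $(1+\sqrt3)/2$. A less symmetric body does better.

**Theorem 6** (A nearly optimal set). *For all $n\ge k\ge1$, there is a convex body $\mathcal U=-\mathcal U$ with $\mathcal U_1\subseteq\mathcal U\subseteq\mathcal U_{\mathcal S_\infty}$ whose uniform average is exactly ridge regression, with*
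$$\frac{\rho^2}{\lambda}\le1+\frac K{\log(2n)}.$$
*Its worst-case loss is (2), and its price is at most $\frac{1+\sqrt2}2+\frac{K}{\log(2n)}$.*

*Proof.* Take $\rho=1$. If $k\le\sqrt n$ or $n$ is bounded, the spectral ball suffices by Lemma 2. Assume that $k>\sqrt n$ and that $n$ is large. Put
$$d=\lfloor\tfrac14\log_2n\rfloor,\qquad b=2^d,\qquad\eta=\frac1{d+2},\qquad\lambda=1-6\eta .$$

*Step 1: a space of nearly isometric matrices.* The $b\times b$ matrices
$$\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(d-i)},\qquad i=1,\dots,d,$$
are symmetric, orthogonal and pairwise anticommuting. Let $\Lambda_i$ be block diagonal with $\lceil n/b\rceil$ copies of the $i$-th one. Its order $n'$ satisfies $0\le n'-n<b\le\lceil n/b\rceil$. Delete the first row of each of the first $n'-n$ blocks, and keep the first $k$ columns. Call the result $A_i\in\mathbb R^{n\times k}$, and write $A(u)=\sum_iu_iA_i$.

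The matrix $\sum_iu_i\Lambda_i$ is $\|u\|_2$ times an orthogonal matrix. Therefore
$$\|A(u)\|\le\|u\|_2,\qquad\|A(u)\|_F^2\ge(k-b)\|u\|_2^2.\tag{6}$$
The vectors $\Lambda_ie_j$, over all $i$ and all deleted rows $j$, are orthonormal. Within a block this follows from anticommutation, and different blocks have disjoint supports. So $\sum_iA_i^\top A_i$ is a principal submatrix of $dI$ minus an orthogonal projection. For $u$ uniform in the unit ball of $\mathbb R^d$, the matrix $M_0=\mathbb EA(u)^\top A(u)=\eta\sum_iA_i^\top A_i$ thus satisfies
$$(1-3\eta)I\preceq M_0\preceq I.$$

*Step 2: ellipsoids with prescribed second moment.* For symmetric $S$ with $\|S-\lambda I\|\le\eta$, set
$$T_S=M_0^{-1/2}S^{1/2},\qquad\mathcal E_S=\{A(u)T_S:\|u\|_2\le1\}.$$
The uniform distribution on $\mathcal E_S$ has second moment $S$. We have $\|T_S\|^2\le\frac{1-5\eta}{1-3\eta}\le(1-\eta)^2$, so every element of $\mathcal E_S$ has spectral norm at most $1-\eta$. For large $n$, the singular values of $T_S$ are at least $\frac12$ and $k-b\ge4$. By (6), $\mathcal E_S$ then contains the Frobenius unit ball of its span $F_S$.

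*Step 3: a full-dimensional body.* Define
$$\mathcal V_S=\mathcal E_S+(\mathcal U_1\cap F_S^\perp),\qquad\mathcal U(S)=\mathcal V_S\cap\mathcal U_{\mathcal S_\infty}.$$
The set $\mathcal U(S)$ is convex and centrally symmetric, and it contains $\mathcal U_1$. A uniform point of $\mathcal V_S$ is $\Theta+\Xi$, where $\Theta$ and $\Xi$ are independent and uniform on the two summands.

Let $G$ be a standard Gaussian matrix and $G^\perp$ its projection on $F_S^\perp$. Polar coordinates, Jensen's inequality and the standard bound $\mathbb E\|G\|\le\sqrt n+\sqrt k$ give
$$\mathbb E\|\Xi\|\le\frac{\mathbb E\|G^\perp\|}{\mathbb E\|G^\perp\|_F}\le\frac{2(\sqrt n+\sqrt k)}{\sqrt{nk-d}}\le Kn^{-1/4}.$$
The probability $p$ that $\Theta+\Xi\notin\mathcal U(S)$ is at most $\mathbb P(\|\Xi\|>\eta)\le Kn^{-1/4}/\eta$.

The second moment of $\mathcal V_S$ is $S+\mathbb E\Xi^\top\Xi$. Since $\|\Theta+\Xi\|\le2$, conditioning on $\mathcal U(S)$ changes it by at most $4p$ in spectral norm. For large $n$, the second moment $M(S)$ of $\mathcal U(S)$ therefore satisfies
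$$\|M(S)-S\|\le\mathbb E\|\Xi\|+4p\le\eta.\tag{7}$$

*Step 4: exact ridge form.* The gauge function of $\mathcal U(S)$ depends continuously on $S$, and hence so does $M(S)$. By (7), the map $S\mapsto\lambda I+S-M(S)$ sends the ball $\{\|S-\lambda I\|\le\eta\}$ into itself. Brouwer's theorem gives a fixed point, at which $M(S)=\lambda I$. We take $\mathcal U=\mathcal U(S)$. The remaining claims follow from (2) and Theorem 4. ∎

The slow rate in Theorem 6 cannot be avoided by any other convex set.

**Theorem 7** (Limit for all convex sets). *Let $\mathcal U\subset\mathbb R^{n\times n}$ be compact and convex, and let $\mu$ be a log-concave averaging distribution on it.*

*(a) We have*
$$\kappa^2\ge1+\frac c{\log^3(2n)},\qquad\Pi(\mathcal U,\mu)\ge\frac{1+\sqrt2}2+\frac c{\log^3(2n)}.$$
*In particular, if uniform averaging over a convex set $\mathcal U\subseteq\mathcal U_{\mathcal S_\infty}$ gives the ridge objective with strength $\lambda$, then $\lambda\le(1-c/\log^3(2n))\rho^2$.*

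*(b) If $\mathcal U$ is structured and $\mu$ is uniform, these bounds hold with $\log(2n)$ in place of $\log^3(2n)$. That order is attained by structured sets.*

*Proof.* Put
$$B=\kappa^{-1}\Delta M^{-1/2},\qquad Z=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.$$
Then $Z$ is a centered log-concave symmetric contraction of order $m=2n$, with
$$\operatorname{Var}(Z)=m\kappa^{-2},\qquad\varepsilon(Z)=m(1-\kappa^{-2}).$$
Theorem 3 gives $1\le K\log^3(2n)\,(\kappa^2-1)$. The bound on the price follows from Theorem 4. The bound on $\lambda$ follows from $\kappa^2\le\rho^2/\lambda$.

In the structured case, $Z$ is uniform on a structured set, and Lemma 7 gives $1-\kappa^{-2}\ge c/\log(2n)$. For large $n$, this order is attained by the ellipsoid $\mathcal E_{\lambda I}$ in the proof of Theorem 6. For bounded $n$, the segment $\{uI:|u|\le1\}$ suffices, since it has $\kappa^2=3$. ∎

**Remark.** Log-concavity is essential, since the uniform distribution on the orthogonal group has $\kappa=1$. For $n>k$, a sums-of-squares formula of size $[d,k,n]$ gives an ellipsoid with $\kappa^2=1+2/d$. Lower bounds for rectangular matrices would therefore also restrict the sizes in Hurwitz's composition problem (Shapiro 2000). We do not pursue that case.

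## 6 Conclusions

The worst-case guarantee of regression over averaged uncertainty depends on a single number, which compares the largest perturbation with the mean-square perturbation. On the entrywise uncertainty sets, the guarantee deteriorates at least like $\sqrt k$ under every averaging distribution.

When $n\ge k$, a change of shape removes this loss and keeps the worst-case problem of the ellipsoid. One convex body gives the penalty $\rho\|\beta\|_2$ in the worst case and the penalty $(1-o(1))\rho^2\|\beta\|_2^2$ on average. For square matrices, reaching the strength $(1-\delta)\rho^2$ with small $\delta$ is possible once $n\ge\exp(K/\delta)$, and it requires $n\ge\exp(c\,\delta^{-1/3})$. Whether the exponent $1/3$ can be raised to $1$ for all convex sets remains open.

## Appendix

### A Proof of Lemma 3

We may assume $\|N\|_F=1$. Write $\|V\|_{L^2}=(\mathbb E\|V\|_F^2)^{1/2}$, and set
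$$\delta=\mathbb E\|CNC'+C'NC\|_F^2,\qquad\gamma=1-\mathbb E\operatorname{tr}(CNCN),\qquad\eta=(\sqrt\delta+12\sqrt\gamma)^2.$$
It suffices to prove $\eta\ge c/\log m$.

*Rounding to orthogonal matrices.* We have
$$\gamma=\mathbb E\operatorname{tr}\big(N(I-C^2)N\big)+\tfrac12\mathbb E\|CN-NC\|_F^2 .$$
Let $B=\operatorname{sign}(C)$ and $B'=\operatorname{sign}(C')$, with $\operatorname{sign}(0)=1$. Since $(B-C)^2\preceq I-C^2$, we get $\|(B-C)N\|_{L^2}\le\sqrt\gamma$. We also have $\|CN-NC\|_{L^2}\le\sqrt{2\gamma}$. It follows that $\|BN-NB\|_{L^2}\le4\sqrt\gamma$. The identity
$$BB'N-CNC'=B(B'-C')N+B(C'N-NC')+(B-C)NC'$$
bounds its left side by $4\sqrt\gamma$ as well. Therefore
$$\mathbb E\|BN-NB\|_F^2\le\eta,\qquad\mathbb E\|BB'N+B'NB\|_F^2\le\eta.\tag{8}$$

*Moving a matrix through a random product.* Let $B_1,\dots,B_q$ be symmetric orthogonal matrices. For $s$ uniform in $\{0,1\}^q$, put $U_s=B_q^{s_q}\cdots B_1^{s_1}$. For signs $\chi_1,\dots,\chi_q$, put $\chi^s=\prod_i\chi_i^{s_i}$. We claim that every $V\in\mathbb R^{m\times m}$ satisfies
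$$\mathbb E_s\|U_sV-\chi^sVU_s\|_F^2\le\sum_i\|B_iV-\chi_iVB_i\|_F^2.\tag{9}$$
The argument is of the same type as the quantum union bound (Gao 2015).

The maps $P_iV=\frac12(V+\chi_iB_iVB_i)$ are orthogonal projections. Set $V_0=V$, $V_i=P_iV_{i-1}$ and $a=\langle V,V-V_q\rangle$. Since $V_q=\mathbb E_s\chi^sU_sVU_s^\top$, the left side of (9) is $2a$. The right side is $4\sum_i\|V-P_iV\|_F^2$. By Pythagoras' theorem,
$$\sum_i\|V_{i-1}-V_i\|_F^2=\|V\|_F^2-\|V_q\|_F^2\le2a.$$
Consequently,
$$a=\sum_i\langle V-P_iV,\,V_{i-1}-V_i\rangle\le\Big(2a\sum_i\|V-P_iV\|_F^2\Big)^{1/2},$$
which proves (9).

*Encoding $q$ bits.* Let $q$ be the least even integer with $q\ge4\log_2m$, and let $B_1,\dots,B_q$ be independent copies of $B$. Put $x_j(s)=\prod_{i\ne j}(-1)^{s_i}$. Because $q$ is even, $s\mapsto x(s)$ is a bijection onto $\{\pm1\}^q$.

In $\mathbb R^{m\times m}$, consider the unit vectors $\Psi_{x(s)}=U_sN$ and the symmetric orthogonal operators $J_j\Psi=B_j\Psi B_j$. Then
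$$J_j\Psi_x-x_j\Psi_x=B_j(U_sN-NU_s)B_j+(B_jNU_s-x_jU_sB_jN)B_j+x_jU_s(B_jNB_j-N).$$
Each of the three terms has mean square at most $q\eta$, by (8) and (9):

- For the first, use $V=N$ and all $\chi_i=1$.
- For the second, use $V=B_jN$, with $\chi_j=1$ and $\chi_i=-1$ for $i\ne j$.
- The third is bounded directly by (8).

Hence some realization of $B_1,\dots,B_q$ has $p\le9q\eta/4$ in Theorem 2. If $p\le1/10$, that theorem gives $2\log_2m\ge q(1-h_2(1/10))>q/2$, which contradicts the choice of $q$. So $\eta\ge2/(45q)$. ∎

### B Proof of Lemma 4

By replacing $N^2$ with $N^2+\alpha I$ and letting $\alpha\downarrow0$, we may assume that $N$ is invertible. For symmetric $A$ and $B$, write
$$\hat A=N^{-1/2}AN^{-1/2},\qquad Q(A,B)=N^{-1/2}\{A,B\}N^{-1/2}=\hat AN\hat B+\hat BN\hat A .$$
Since $\|B\|_F^2=\operatorname{tr}(\hat BN\hat BN)$, we have
$$\|Q(A,B)\|_F\le2\|\hat A\|\,\|N\hat B\|_F,\qquad\|N\hat B\|_F^2=\|B\|_F^2+\tfrac12\|N\hat B-\hat BN\|_F^2.\tag{10}$$

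The hypothesis $D^2\preceq N^2$ says that $\|N^{-1}D\|\le1$. The symmetric matrix $\hat D$ is similar to $N^{-1}D$, so it is a contraction. By (10),
$$\tfrac12\mathbb E\|N\hat D-\hat DN\|_F^2\le\gamma.\tag{11}$$
Let $D'$ be an independent copy of $D$. Lemma 3 with $C=\hat D$ gives
$$\|N\|_F^2\le K\log m\,\big(\mathbb E\|Q(D,D')\|_F^2+\gamma\big).\tag{12}$$

Fix $0<t\le1$ and set
$$Y=D+tD',\qquad V=\mathbb E[D'\mid Y],\qquad R=Q(Y,D'-V).$$
Then
$$Q(D,D')=Q(Y,V)+R-tQ(D',D').\tag{13}$$
By (10), $\|Q(D',D')\|_F\le2\|N\|_F$. We bound the other two terms.

*The term $Q(Y,V)$.* Write the density of $D$ as $e^{-\psi}$ with $\psi$ convex. As in Cover and Zhang (1994), Gibbs' inequality and convexity give
$$h\Big(\frac Y{1+t}\Big)\le\mathbb E\psi\Big(\frac{D+tD'}{1+t}\Big)\le\mathbb E\psi(D)=h(D).$$
Hence $\mathrm I(D';Y)=h(Y)-h(D)\le d\log(1+t)\le td$. By (1), $\mathbb E\|V\|_F^2\le2\sigma^2td$.

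Jensen's inequality shows that (11) also holds with $V$ in place of $D$. Since $\|\hat Y\|\le2$, the two parts of (10) give
$$\mathbb E\|Q(Y,V)\|_F^2\le16(2\sigma^2td+\gamma).\tag{14}$$

*The term $R$.* Let $F=N^2-D^2\succeq0$, so that $\mathbb E\operatorname{tr}F=\gamma$. Expanding $Y^2$ gives
$$t\{Y,D'\}=(Y^2-N^2)+F+t^2D'^2 .$$
Since $\mathbb E[R\mid Y]=0$, the matrix $R$ is orthogonal in $L^2$ to every function of $Y$. Therefore
$$\mathbb E\|R\|_F^2=\mathbb E\langle R,Q(Y,D')\rangle=\frac1t\,\mathbb E\langle R,\hat F\rangle+\frac t2\,\mathbb E\langle R,Q(D',D')\rangle .$$
Both $\|N^{-1}Y\|$ and $\|N^{-1}(D'-V)\|$ are at most $2$. As $F\succeq0$,
$$\langle R,\hat F\rangle=\operatorname{tr}\big(N^{-1}\{Y,D'-V\}N^{-1}F\big)\le8\operatorname{tr}F .$$
The remaining term is at most $\frac12\mathbb E\|R\|_F^2+\frac12t^2\|N\|_F^2$. Thus
$$\mathbb E\|R\|_F^2\le16\gamma/t+t^2\|N\|_F^2.\tag{15}$$

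*Choice of $t$.* Combining (12)–(15), with $L=K\log m\ge1$, we obtain
$$\|N\|_F^2\le L\big(\gamma/t+\sigma^2td+t^2\|N\|_F^2\big).$$
For $t\le1/(2L)$, the last term can be absorbed into the left side. Since $\mathbb E\|D\|_F^2\le\|N\|_F^2$, this gives
$$\mathbb E\|D\|_F^2\le2L(\gamma/t+\sigma^2td).$$
For $t>1/(2L)$, the same inequality follows from the first bound in (1). Taking the infimum over all $t>0$ gives $\mathbb E\|D\|_F^2\le4L\sigma\sqrt{d\gamma}$. ∎

### C Proof of Lemma 6

Consider the log-concave laws on symmetric contractions under which $P$ has mean $\mathbb EPZ$. They form a nonempty weakly compact set. Among those that maximize the mean of $g$, choose one whose mean $a$ has the largest Frobenius norm. Let $Z^*$ have this law.

Suppose that its dimension $d$ exceeds $r$. On the unit sphere of the $d$-dimensional linear space parallel to its support, define
$$\phi(\theta)=\mathbb E\big[P(Z^*-a)\,\mathbf 1_{\{\langle\theta,Z^*-a\rangle>0\}}\big].$$
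This map is continuous and odd, and it takes values in a space of dimension $r\le d-1$. By the Borsuk–Ulam theorem, it vanishes at some $\theta$.

Condition $Z^*$ on each side of the hyperplane $\langle\theta,z-a\rangle=0$. Both sides have positive probability. Both conditional laws are log-concave and satisfy the constraint on $P$. The law of $Z^*$ is their mixture, so both maximize the mean of $g$.

Their means are distinct, and $a$ lies strictly between them. One of the two therefore has a larger norm than $a$, which contradicts the choice of $Z^*$. ∎

### D Proof of Lemma 7

Write $Z=\sum_iu_iA_i$, and rescale the coordinates so that $\mathbb Eu_i^2=1$. Put $F=I-Z^2$ and $\varepsilon=\varepsilon(Z)=\mathbb E\operatorname{tr}F$. For an independent copy $Z'$,
$$\mathbb E\|\{Z,Z'\}\|_F^2=2\sum_{i<j}\|\{A_i,A_j\}\|_F^2+4\sum_i\operatorname{tr}A_i^4.\tag{16}$$

By sign symmetry, the terms $u_iu_j\{A_i,A_j\}$ with $i<j$ are orthogonal in $L^2$ to one another and to $I-\sum_iu_i^2A_i^2$. Since $0\preceq F\preceq I$,
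$$\varepsilon\ge\mathbb E\|F\|_F^2\ge\sum_{i<j}\mathbb E[u_i^2u_j^2]\,\|\{A_i,A_j\}\|_F^2 .$$
A log-concave density on $\mathbb R$ with variance one is bounded by one (Lovász and Vempala 2007). So $|u_i|$ and $|u_j|$ both exceed $1/8$ with probability at least $1/2$. This gives $\mathbb E[u_i^2u_j^2]\ge c$, and the first sum in (16) is at most $K\varepsilon$.

Given the other coordinates, $u_i$ is uniform on an interval $[-b,b]$, where $\mathbb Eb^2=3$. Let $Z_0=Z-u_iA_i$. Both $Z_0+bA_i$ and $Z_0-bA_i$ are contractions, so $Z_0^2+b^2A_i^2\preceq I$. Taking expectations and using $\mathbb EZ_0^2=\mathbb EZ^2-A_i^2$ gives $2A_i^2\preceq\mathbb EF$. Since $\sum_iA_i^2=\mathbb EZ^2\preceq I$,
$$\sum_i\operatorname{tr}A_i^4\le\tfrac12\operatorname{tr}\Big((\mathbb EF)\sum_iA_i^2\Big)\le\frac\varepsilon2 .$$
Thus (16) is at most $K\varepsilon$. Lemma 3 with $N=I$ now gives $m\le K\varepsilon\log m$. ∎
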